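# LEARNING DAGS WITH FEW ROOT CAUSES FROM FEW SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many nodes must be measured to learn a random directed acyclic graph (DAG) from data with few root causes. Suppose the DAG has $d$ nodes and average degree $\Delta\gg\log d$, and each noise-free sample has about $k=O(\Delta)$ root causes. The same $m$ random nodes are measured in every sample, and all others stay hidden. We prove a sharp threshold at $m=\max(k,\Delta)$. Above it, polynomially many samples give the exact edges and weights among all but a vanishing fraction of the nodes, including the edges between hidden nodes, up to the units of those nodes. The running time is polynomial at constant edge density and quasi-polynomial otherwise. Below the threshold, exact recovery needs exponentially many samples in $\Delta$ if $m<k$ and is impossible if $m<\Delta$. In particular, polylogarithmically many measured nodes can reveal almost all of a DAG.

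## 1 INTRODUCTION

A signal with $k$ nonzero Fourier coefficients can typically be reconstructed from slightly more than $k$ of its values. On a DAG, the Fourier coefficients of Seifert et al. (2022) are the inputs of a linear structural equation model (SEM), called root causes. Reconstructing a signal from a few nodes then requires knowing the DAG. In the other direction, Anonymous (2023) and Misiakos et al. (2023) showed that signals with few root causes determine an unknown DAG exactly. Their theorem uses exponentially many samples and requires every node to be measured.

We show that both tasks can be solved at once: the DAG can be learned from a few of its nodes. The question arises whenever most of a system goes unrecorded, as with unmeasured regulators in a gene network or a river network with few gauges.

**Contributions.** We prove the following for Erdős–Rényi DAGs, the main benchmark of those works.

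- We give an algorithm that exactly recovers almost the whole DAG, hidden nodes included, from $(1+\varepsilon)\max(k,\Delta)$ measured nodes and polynomially many samples. It needs no causal order, no bound on the weights and no condition number.
- We show that $(1-\varepsilon)\max(k,\Delta)$ measured nodes do not suffice for any algorithm with polynomially many samples.
- With unlimited samples, we show that the threshold is $\Delta$. This remains true with Gaussian noise and with dense non-Gaussian inputs.

## 2 MOTIVATION

Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$, numbered topologically, with weighted adjacency matrix $\mathbf A=(a_{ij})$. We write $\mathrm{ch}(i)$, $\mathrm{pa}(i)$ and $\mathrm{an}(i)$ for children, parents and ancestors. Every node counts as its own ancestor.

**Few root causes.** Let $\mathbf B=(\mathbf I-\mathbf A)^{-1}$, so that $B_{ij}$ is the total weight of the paths from $i$ to $j$. Anonymous (2023) models $n$ samples as

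$$\mathbf X=(\mathbf C+\mathbf N_f)\,\mathbf B+\mathbf N_s. \tag{1}$$

The entries of $\mathbf C\in\mathbb R^{n\times d}$ are independent. Each is uniform on $[0,1]$ with probability $p$ and zero otherwise. As in that paper's exact recovery theorem, we set the noises $\mathbf N_f,\mathbf N_s$ to zero, except in Corollary 3.3.

**Sensors.** Only the nodes in a set $O\subseteq V$, the *sensors*, are measured, and their order is unknown. Let $\mathbf b_i\in\mathbb R^O$ be row $i$ of $\mathbf B$ restricted to $O$. A sample whose root causes have support $S$ is observed as

$$\mathbf x=\sum_{i\in S}c_i\,\mathbf b_i. \tag{2}$$

**Example.** Let a hidden node $i$ have two children $j,j'$ with weights $2$ and $3$. A unit root cause at $i$ gives the same readings as root causes $2$ and $3$ at $j$ and $j'$. In general, for hidden $i$,

$$\mathbf b_i=\sum_{j\in\mathrm{ch}(i)}a_{ij}\,\mathbf b_j. \tag{3}$$

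Thus $\mathbf b_i$ is itself a signal with few root causes, and its spectrum is row $i$ of $\mathbf A$. Eqs. (2) and (3) are two sparse recovery problems, and they give the two terms of the threshold.

**Random model.** Each edge $(i,j)$ with $i<j$ is present with probability $q$, and each node is a sensor with probability $\rho$, all independently. Given the graph and the sensors, the edge weights have an arbitrary joint density. So $k\approx pd$, $\Delta\approx qd$ and $m=|O|\approx\rho d$. We fix $\varepsilon\in(0,1/2]$ and let $p,q,\rho$ depend on $d$, subject to

$$qd/\log d\to\infty,\qquad 1/d\le p\le q/\varepsilon. \tag{4}$$

All constants depend only on $\varepsilon$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

**What can be recovered.** Hidden nodes have neither names nor units. Changing units replaces $a_{ij}$ by $a_{ij}\tau_j/\tau_i$, where all $\tau_i\ne0$ and $\tau_i=1$ on sensors. Also, hidden nodes near the end of the order may affect no sensor. For a sufficiently large constant $K$, put

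$$L=\lceil K\log d/q\rceil,\qquad U=\{1,\dots,d-16L\}.$$

An algorithm *recovers the DAG* if it outputs exactly the weighted subgraph induced by a superset of $U$, up to the names and units of hidden nodes. The fraction of nodes outside $U$ is $O(\log d/\Delta)=o(1)$.

## 3 OUR METHOD

**Theoretical guarantees.** We use exact real arithmetic and count solving a linear program of polynomial size as polynomial time. The algorithm knows $d,p,q,\rho,\varepsilon$.

**Theorem 3.1.** *Assume (4) and $\max(p,q)\le(1-\varepsilon)\rho$. There is an algorithm that recovers the DAG with high probability from $n=d^{O(1)}$ samples in time $d^{O(\log(2/q))}$. The guarantee is uniform over all weight densities.*

For example, let $p=q=0.009$ and $\rho=0.01$. Then 99% of the nodes are hidden, yet all but $O(\log d)$ nodes are recovered in polynomial time. If $k=\Delta=\log^2d$, then $1.01\log^2d$ sensors and polynomially many samples recover all but $O(d/\log d)$ nodes.

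Neither term in the maximum can be lowered.

**Theorem 3.2.** *Assume (4). There is a constant $c>0$ such that the following hold.*

*(a) If $\rho\le(1-\varepsilon)q$, every estimator recovers the DAG with probability $o(1)$, whatever $n$ is. With high probability, a DAG with fewer edges produces exactly the same observations.*

*(b) If $\rho\le(1-\varepsilon)p$ and $n\le e^{cqd}$, every estimator recovers the DAG with probability $o(1)$. If also $q\le\rho$, there is a weight density for which this holds even when only the unweighted graph is required.*

Case (a) is the only obstruction when samples are unlimited.

**Corollary 3.3.** *Let $qd/\log d\to\infty$ and $q\le(1-\varepsilon)\rho$. In (1), let each row of $\mathbf C$ have arbitrary independent non-Gaussian entries, and let $\mathbf N_f,\mathbf N_s$ be jointly Gaussian and independent of $\mathbf C$. With high probability, the DAG can be recovered from the distribution of the sensor readings.*

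**Sequential decoding.** We normalize the vectors $\mathbf b_i$ and call them *atoms*. They may be arbitrarily close to parallel, and they may far outnumber the sensors. We use the fact that a root cause affects only later nodes. The method has three parts.

1. *Decode.* Given the atoms, slide a window of $O(L)$ nodes along the causal order. Find the sparsest explanation of the readings in the window, keep its earliest terms, subtract them and move on. A window contains only $O(\log d)$ root causes.
2. *Learn the atoms.* Add one sensor at a time. Decode fresh samples with the current atoms, and extend the older atoms to the new sensor by $L^1$ regression. The newer atoms appear as directions that repeat among the residuals.
3. *Learn the edges.* Apply the same decoder to each atom, using (3).

The decoder is correct because of a surplus of disjoint paths. Suppose that within a window $\mathbf b_u$ could be imitated by root causes after $u$. Then the rows of all children of $u$ would lie in the span of theirs. But the children and the root causes together have more disjoint paths to the sensors than there are root causes, which rules this out. Appendix A proves the surplus, Appendix B proves Theorem 3.1 and Corollary 3.3, and Appendix C proves Theorem 3.2.

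## 4 COMPARISON WITH PRIOR WORK

**Hidden nodes.** The closest work is Adams et al. (2021). They characterize when a partially observed linear non-Gaussian model is identifiable from its mixing matrix, using bottleneck and non-redundancy conditions. The idea of reading edges from (3) is theirs. Dai et al. (2026) characterize the equivalence classes of such models through ranks and disjoint paths. Both rely on overcomplete independent component analysis for the mixing matrix, which has no general polynomial sample guarantee.

Cumulant methods (Schkoda et al., 2024; Cai & Hara, 2026) treat hidden nodes as independent sources. Methods that learn edges between hidden nodes typically require pure children (Xie et al., 2020) or more observed than hidden nodes (Anandkumar et al., 2012). To our knowledge, Theorem 3.1 is the first polynomial sample guarantee for a DAG whose interconnected hidden nodes may outnumber the observed ones superpolynomially.

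**Dictionary learning.** Part 2 of the method learns an overcomplete dictionary exactly at sparsity $(1-\varepsilon)m$. Arora et al. (2014) need incoherence and sparsity below about $\sqrt m$. Novikov & White (2022) need restricted isometry and lose logarithmic factors. We avoid these conditions by using the DAG structure.

**Borrowed ideas.** For a known, designed measurement matrix, the limit $\rho=p$ is due to Wu & Verdú (2010). Spatial coupling attains it efficiently (Krzakala et al., 2012; Donoho et al., 2013), and acyclicity plays a similar role here. Our decoder follows the idea of sequential decoding (Fano, 1963). We also use $L^1$ regression on symmetrized sparse errors (see Candès & Tao, 2005; d'Orsi et al., 2021) and the detection of atoms through repeated directions (see Luh & Vu, 2015).

## 5 CONCLUSION

For random DAGs, the number of nodes one must measure is set by the number of root causes and the degree, whatever the size of the DAG. The finite-sample result has limits. It assumes noise-free data and $k=O(\Delta)$, and its exponents are large and depend on $\varepsilon$. Finite-sample guarantees under noise, and polynomial time when $q\to0$, remain open.

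## A PATHS IN RANDOM DAGS

Throughout, $d$ is large, intervals consist of integers, and $c>0$ is a constant that may change from line to line. Let $\mathrm{flow}(T,J)$ be the maximum number of vertex-disjoint directed paths from $T$ to $J$. A node of $T\cap J$ counts as a path. We use the elementary bound

$$\sum_{j\le\kappa}\binom Nj\le q^{-\kappa}(1+q)^N. \tag{5}$$

**Lemma A.1.** *Fix sets $X,Y$ of $\sigma$ nodes each, where $1\le\sigma\le1/q$, and fix $t$ nodes that come after $X$ and before $Y$. The probability that no path from $X$ to $Y$ has all its inner nodes among these $t$ nodes is at most $2(e/q)^{\sigma/2}e^{-\sigma qt/8}$.*

*Proof.* Scan the $t$ nodes in order, starting with $X$ as the reached set. While $j<1/q$ nodes have been reached, the next node is reached with probability $1-(1-q)^j\ge jq/2$. Once $j\ge1/q$, each further node is both reached and a parent of a node in $Y$ with probability at least $\sigma q/4$.

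The number of nodes needed to find a path is therefore dominated by a sum $\Gamma$ of independent geometric variables. Their parameters are $jq/2$ for $\sigma\le j<1/q$, and finally $\sigma q/4$. Put $\theta=\sigma q/8$. A geometric variable $G$ with parameter $\pi>\theta$ satisfies $\mathbb E(1-\theta)^{-G}=\pi/(\pi-\theta)$. Hence

$$\mathbb E(1-\theta)^{-\Gamma}=2\prod_{\sigma\le j<1/q}\Big(1-\frac{\sigma}{4j}\Big)^{-1}\le2\exp\Big(\sum_{j<1/q}\frac{\sigma}{2j}\Big)\le2(e/q)^{\sigma/2}.$$

Markov's inequality gives the claim. □

**Lemma A.2.** *Let $W$ be an interval of $N$ nodes with $qN\ge K\log d$, and let $0\le r\le q/\varepsilon$. Let $T,J\subseteq W$ be random sets, each containing the nodes of $W$ independently with probability at least $\gamma=r+\varepsilon q$. The two sets may depend on each other and on the edges. If $K$ is large enough, then*

$$\mathbb P\big(\mathrm{flow}(T,J)\le(r+\varepsilon q/2)N\big)\le e^{-cqN}.$$

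*Proof.* Put $w=\lfloor\varepsilon qN/32\rfloor$ and note that $\gamma\le2q/\varepsilon$. By Chernoff's bound, the following holds except with probability $2Ne^{-cqN}$. For every $x$, the first $x$ nodes of $W$ include at least $\gamma x-w$ nodes of $T$, and the last $x$ include at least $\gamma x-w$ nodes of $J$.

Assume this, and suppose the flow is at most $(r+\varepsilon q/2)N$. By Menger's theorem, a set $Z\subseteq W$ with $|Z|\le\gamma N-16w$ meets every path from $T$ to $J$. Let $P$ be the longest prefix of $W$ with at most $w$ nodes of $T\setminus Z$. Let $Q$ be the longest suffix with at most $w$ nodes of $J\setminus Z$. Any disjoint prefix $P'\subseteq P$ and suffix $Q'\subseteq Q$ satisfy $|Z|\ge\gamma(|P'|+|Q'|)-4w$. Therefore

$$N-|P'|-|Q'|\ge12w/\gamma\ge\delta N,\qquad\delta=\varepsilon^2/12.$$

So $P$ and $Q$ cannot cover $W$, and at least $\delta N$ nodes lie between them. By maximality, $X=P\cap(T\setminus Z)$ and $Y=Q\cap(J\setminus Z)$ each have exactly $w$ nodes. No path from $X$ to $Y$ avoids $Z$.

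We show that the graph is unlikely to contain any such triple $(X,Y,Z)$. This event concerns only the edges, so dependence on $T$ and $J$ is irrelevant. Each of the three sets has at most $2qN/\varepsilon$ nodes. By (5), there are at most $e^R$ triples, where $R=C_1qN\log(e/q)$ for a constant $C_1$.

Put $\sigma=\lceil(64C_1/\delta)\log(e/q)\rceil$. Choose a constant $q_0>0$ such that $q<q_0$ implies $\sigma\le1/q$ and $2q/\varepsilon\le\delta/2$. Then take $K$ large.

If $q\ge q_0$, a fixed triple has no edge from $X$ to $Y$ with probability at most $e^{-qw^2}\le e^{-2R}$.

If $q<q_0$, at least $\delta N/2$ nodes between $X$ and $Y$ lie outside $Z$. Since $\log(e/q)\le1+\log d$, we have $\sigma\le w$. Apply Lemma A.1 to $\sigma$ nodes of $X$ and $\sigma$ nodes of $Y$. The probability that no path avoids $Z$ is at most $2e^{-\sigma q\delta N/32}\le2e^{-2R}$.

A union bound completes the proof. □

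**Definition A.3.** For $u\le d-L$, let $W_u=(u,u+L]$. A set $S$ is *good at $u$* if

$$\mathrm{flow}\big((S\cup\mathrm{ch}(u))\cap W_u,\;O\cap W_u\big)>|S\cap W_u|+2. \tag{6}$$

It is *thin* if every interval of $L$ nodes contains at most $2qL/\varepsilon$ of its elements. A set $S\subseteq F$ is *good on $F$* if it is thin and good at every $u\in F$ with $u\le d-L$. We say *good* when $F=V$.

Deleting an element of $S\cap W_u$ lowers the right side of (6) by one and the left side by at most one. So all these properties pass to subsets of $S$.

**Proposition A.4.** *Let $qd/\log d\to\infty$ and $q\le(1-\varepsilon)\rho$. With high probability, $(\mathcal G,O)$ satisfies:*

- *(R1) $i$ is an ancestor of $j$ whenever $j\ge i+L$.*
- *(R2) Every interval of $L$ nodes contains between $\rho L/2$ and $2\rho L$ sensors.*
- *(R3) For every $h$, the set $\mathrm{ch}(h)$ is good on $V\setminus\{h\}$.*

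*If also $p\le\min(q/\varepsilon,(1-\varepsilon)\rho)$, then with high probability:*

- *(R4) Given $(\mathcal G,O)$, the support of a sample is good with probability at least $1-d^{-10}$.*

*Proof.* Lemma A.1 with $\sigma=1$ gives (R1). Chernoff's bound gives (R2) and thinness.

To check (6) at $u$, consider two cases. In the first, $S$ is the support of a sample and $r=p$. In the second, $S=\mathrm{ch}(h)$ with $h\ne u$ and $r=q$; here we enlarge $S$ by adding each node $\le h$ independently with probability $q$. In both cases $S$ contains each node independently with probability $r$, and $S$ is independent of $\mathrm{ch}(u)$.

Within $W_u$, the set $S\cup\mathrm{ch}(u)$ has density $r+q(1-r)\ge r+\varepsilon q$. The set $O$ has density $\rho\ge r+\varepsilon\rho\ge r+\varepsilon q$. By Lemma A.2 and Chernoff's bound, except with probability $e^{-cqL}$, the flow in (6) exceeds $(r+\varepsilon q/2)L$ while $|S\cap W_u|+2$ does not.

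For large $K$, a union bound gives total failure probability at most $d^{-20}$, taken over the graph, the sensors and one support. Markov's inequality then gives (R4). □

## B EXACT RECOVERY

Fix $(\mathcal G,O)$ satisfying (R1)–(R4). Nothing else about the graph is used. We rely on two facts.

**(F1)** Let $(\beta_i)_{i\in S}$ have a density, and let the vectors $\mathbf v_i$ and the subspace $H$ be fixed. Then $\sum_i\beta_i\mathbf v_i\in H$ has probability zero unless every $\mathbf v_i$ lies in $H$. Indeed, the coefficient vectors that land in $H$ otherwise form a proper subspace.

**(F2)** For almost all weights, $\operatorname{rank}\mathbf B_{T,J}=\mathrm{flow}(T,J)$ for all $T,J$ (Lindström, 1973; Gessel & Viennot, 1985). In particular, $B_{ij}\ne0$ exactly when $i\in\mathrm{an}(j)$.

There are finitely many node sets and orders. The almost sure statements below therefore hold for all of them at once, including those the algorithm chooses.

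**Lemma B.1.** *Let $S$ be good at $u$, and let $S'\subseteq(u,d]$ satisfy $|S'\setminus S|\le2$. Almost surely, on the sensors in $W_u$, the row $\mathbf b_u$ is not a linear combination of the rows of $S'$.*

*Proof.* Restrict all rows to $O\cap W_u$. Rows after $u+L$ then vanish, and $\mathbf b_u=\sum_{j\in\mathrm{ch}(u)\cap W_u}a_{uj}\mathbf b_j$. Let $H$ be the span of the rows of $(S\cup S')\cap W_u$, so $\dim H\le|S\cap W_u|+2$.

Rows after $u$ do not depend on the weights leaving $u$. Condition on all other weights. If $\mathbf b_u\in H$, then by (F1) $H$ contains the rows of all children of $u$. This contradicts (6) and (F2). □

**Definition B.2.** A *causal order* is an enumeration $o_1,\dots,o_m$ of the sensors in which no sensor is an ancestor of an earlier one. Put $J_s=\{o_1,\dots,o_s\}$ and $\ell=\lfloor6\rho L\rfloor+1$.

The *level* $\lambda(i)$ is the least $t$ with $i\in\mathrm{an}(o_t)$, or $\infty$ if there is none. At *stage* $s$, node $i$ is *old* if $\lambda(i)\le s-\ell$ and *young* if $s-\ell<\lambda(i)\le s$. The *atom* of an old or young node is $\mathbf b_i/\tau_i$ restricted to $J_s$, where $\tau_i=B_{i,o_{\lambda(i)}}$. The set of atoms, without repetitions, is $\mathcal D_s$.

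Levels do not decrease along edges, and $\lambda(o_t)=t$. The level of an atom is the position of its first nonzero entry, so the algorithm can read it off.

**Lemma B.3.** *For every causal order:*

*(a) If $i$ is old at stage $s$, then $i\le d-L$ and $J_s$ contains all sensors in $[1,i+L]$.*

*(b) The nodes of any $\ell+1$ consecutive finite levels lie in an interval of $17L$ nodes.*

*(c) Every node of $U$ is old at stage $m$.*

*Proof.* (a) Let $t=\lambda(i)$, so that $i\le o_t$. There are at least $\ell$ sensors $o_{t+1},\dots,o_s$, and by (R1) they all exceed $o_t-L$. By (R2), one of them exceeds $o_t+2L\ge i+2L$. Every sensor in $[1,i+L]$ is an ancestor of that one and hence precedes it.

(b) Let $i<i'$ be two such nodes. By (R1), every sensor in $[i+L,i'-L]$ has a level between $\lambda(i)$ and $\lambda(i')$. There are thus at most $\ell+1\le7\rho L$ such sensors. By (R2), that interval has fewer than $15L$ nodes.

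(c) By (R1) and (R2), a node of $U$ is an ancestor of at least $7.5\rho L\ge\ell+1$ sensors. □

**Lemma B.4.** *Restrict all rows to $J_s$. Let $S$ be good on $F$, let $H$ be the span of its rows, and let $i\in F$ be old. Then $\mathbf b_i$ is not in the span of $\{\mathbf b_j: j\in F\setminus\{i\},\ \mathbf b_j\in H\}$. Moreover, no other node of $V$ has the same atom as $i$.*

*Proof.* First, for $j\in F$, no linear relation among the rows of $S\cup\{i,j\}$ has a nonzero coefficient at $i$. Otherwise, let $u\le i$ be the first node with a nonzero coefficient. Then $S$ is good at $u$, and $O\cap W_u\subseteq J_s$ by Lemma B.3(a). This contradicts Lemma B.1.

It follows that every $\mathbf b_j\in H$ with $j\in F\setminus\{i\}$ lies in the span of the rows of $S\setminus\{i\}$, and that $\mathbf b_i$ does not. For the last claim, apply the first paragraph with $F=V$ and $S=\emptyset$, which is good by (R3). □

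**The decoder.** The input is a subset of $\mathcal D_s$ and a vector $\mathbf y\in\mathbb R^{J_s}$. Put $t^*=\max(1,s-\ell)$. For $t=1,\dots,t^*$:

1. Among the input atoms of levels $t,\dots,t+\ell$, find a smallest set that represents $\mathbf y$ on its first $\min(t+\ell,s)$ coordinates. Break ties by a fixed rule. Give up if no set of at most $34qL/\varepsilon$ atoms works.
2. If $t<t^*$, keep the terms of level $t$ and subtract them from $\mathbf y$ on all coordinates. If $t=t^*$, keep all terms.

The output is the list of kept terms. Unless the decoder gives up, they sum to the input vector. By Lemma B.3(b) and (5), each step examines at most $q^{-34qL/\varepsilon}e^{17qL}=d^{O(\log(2/q))}$ sets.

**Lemma B.5.** *Run the decoder with the atoms of a node set $F$ on $\mathbf y=\sum_{i\in S}\beta_i\mathbf b_i$, restricted to $J_s$. Assume $S\subseteq F$ and that $\beta$ has a density given the rows of $F$. Let $H$ be the span of the rows of $S$. Almost surely:*

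*(a) If there is an output, the span of its atoms contains $H$.*

*(b) If $S$ is good on $F$, there is an output. Its atoms form a basis of $H$, and its old terms are exactly the $\beta_i\mathbf b_i$ with $i\in S$ old.*

*Proof.* Part (a) follows from (F1).

For (b), suppose inductively that the vector at step $t$ is $\sum_{i\in S,\lambda(i)\ge t}\beta_i\mathbf b_i$. On the coordinates used in this step, only $S_t=\{i\in S:t\le\lambda(i)\le t+\ell\}$ contributes. Let $H_t$ be the span of its rows on these coordinates. Thinness and Lemma B.3(b) give $|S_t|\le34qL/\varepsilon$, so the decoder does not give up. By (F1), the span of any representing set contains $H_t$. A smallest one is thus a basis of $H_t$.

If $t\le s-\ell$, the nodes of level $t$ are old at stage $t+\ell$. The found and the true representations differ by a relation among rows in $H_t$. By Lemma B.4 applied to $S_t$, this relation involves no node of level $t$. So the terms of level $t$ are correct, which completes the induction.

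The output consists of the atoms of $S$ of level below $t^*$ and a basis of $H_{t^*}$. These span $H$, and they are independent by Lemma B.4. □

Theorem 3.1 follows from Proposition A.4 and the next two propositions.

**Proposition B.6.** *With high probability, a causal order and $\mathcal D_m$ can be computed from $d^{O(1)}$ samples in time $d^{O(\log(2/q))}$.*

*Proof.* Put $\alpha=(1-p)^{17L}$. Since $p\le\min(1-\varepsilon,q/\varepsilon)$, we have $\alpha\ge e^{-17qL/\varepsilon^2}=d^{-O(1)}$.

Suppose we know the beginning $o_1,\dots,o_s$ of a causal order and $\mathcal D_s$. This is trivial for $s=0$. We obtain $o_{s+1}$ and $\mathcal D_{s+1}$ as follows, using fresh samples in every step.

*Step 1: certifying samples.* Decode a sample on $J_s$ with $\mathcal D_s$, and let $\widehat H$ be the span of the output atoms. Call the sample *certified* if there is an output and no old atom in $\widehat H$ lies in the span of the other atoms in $\widehat H$. This can be checked by linear algebra.

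By Lemma B.5(a), both the true and the found representation use only atoms in $\widehat H$. A certified sample therefore reveals the correct coefficients $\mathbf z=(c_i\tau_i)_{i\text{ old}}$, even if its support is not good. Conversely, by Lemmas B.4 and B.5(b), a sample is certified whenever its support within $\mathrm{an}(J_s)$ is good.

Call a certified sample *clean* if its old terms sum to its readings on $J_s$. By (F1), this almost surely means that no young node is a root cause. For $s=0$, all samples are certified and clean.

No young node is a root cause with probability at least $\alpha$, by Lemma B.3(b). Given that event, the old root causes keep their distribution, and by (R4) the sample is certified with probability at least $1-d^{-10}$. So a sample is clean with probability at least $\alpha/2$.

*Step 2: regression.* For a sensor $j\notin J_s$, let $M_j=\mathrm{an}(j)\setminus\mathrm{an}(J_s)$. This set contains $j$. On clean samples,

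$$x_j=\mathbf z\cdot\boldsymbol\theta_j+e_j,\qquad\boldsymbol\theta_j=(B_{ij}/\tau_i)_{i\text{ old}},\qquad e_j=\sum_{i\in M_j}c_iB_{ij}.$$

Cleanness depends only on the root causes in $\mathrm{an}(J_s)$. Hence $e_j$ keeps its distribution and remains independent of $\mathbf z$.

Take differences within $N$ disjoint pairs of clean samples, and mark them with tildes. Let $\widehat{\boldsymbol\theta}_j$ minimize $\sum|\tilde x_j-\tilde{\mathbf z}\cdot\boldsymbol\theta|$, which is a linear program. We claim that $\widehat{\boldsymbol\theta}_j=\boldsymbol\theta_j$ with probability at least $1-d^{-10}$ if $|M_j|\le17L$.

The program is equivariant under rescaling of coordinates, so in the analysis we may take $\tau_i=1$. Then $\tilde{\mathbf z}$ has entries in $[-1,1]$. Since $\operatorname{Var}c_i\ge p/12$, Step 1 gives, for every unit vector $\mathbf v$,

$$\mathbb E(\tilde{\mathbf z}\cdot\mathbf v)^2\ge p/6-2d^{-9}\ge p/12.$$

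The error $\tilde e_j$ is symmetric, independent of $\tilde{\mathbf z}$, and zero with probability at least $\alpha^2$. At $\boldsymbol\theta_j$, the derivative of the convex loss in direction $\mathbf v$ is at least

$$\frac1{\sqrt d}\sum_{\tilde e_j=0}(\tilde{\mathbf z}\cdot\mathbf v)^2-\Big\|\sum\operatorname{sign}(\tilde e_j)\,\tilde{\mathbf z}\Big\|_2.$$

Apply Hoeffding's inequality to each entry of $\sum_{\tilde e_j=0}\tilde{\mathbf z}\tilde{\mathbf z}^{T}$ and of $\sum\operatorname{sign}(\tilde e_j)\tilde{\mathbf z}$. With probability at least $1-d^{-10}$, the last display is at least

$$\frac{N\alpha^2p}{12\sqrt d}-O\big(\sqrt{dN\log d}\big)$$

for all unit $\mathbf v$. This is positive for some $N=d^{O(1)}$, which proves the claim.

*Step 3: choosing the next sensor.* Let $\nu=\min_j|M_j|$ over the sensors $j\notin J_s$. If a sensor $j'\notin J_s$ is a proper ancestor of $j$, then $|M_{j'}|<|M_j|$. So every minimizer $j$ can come next in a causal order. The set $M_j$ is then level $s+1$, and Lemma B.3(b) gives $\nu\le17L$.

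On new clean samples, count how often $x_j=\mathbf z\cdot\widehat{\boldsymbol\theta}_j$. If $M_j$ contains a root cause, then $e_j$ has a density and equality has probability zero. So equality has probability at most $(1-p)^{|M_j|}$, whatever $\widehat{\boldsymbol\theta}_j$ is. For a minimizer it has probability exactly $(1-p)^\nu$, by Step 2.

The gap between minimizers and other sensors is at least $p\alpha$. With $d^{O(1)}$ samples, a sensor with the largest count is therefore a minimizer, except with probability $d^{-10}$. Take it as $o_{s+1}$. Its vector $\boldsymbol\theta_j$ extends all old atoms to $J_{s+1}$.

*Step 4: the remaining atoms.* Let $Y=\{i:s-\ell<\lambda(i)\le s+1\}$, so $|Y|\le17L$. From new certified samples, subtract the extended old terms. The residual on $J_{s+1}$ is $\sum_{i\in Y}c_i\mathbf b_i$. Record every direction shared by two nonzero residuals.

By (F1), almost surely two independent nonzero residuals are parallel only if the rows contributing to each span a single line. So every recorded direction belongs to an atom.

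Conversely, a given $i\in Y$ is the only root cause in $Y$ with probability at least $p\alpha$. Given this event, the support within $\mathrm{an}(J_s)$ is distributed as a subset of a support conditioned to contain $i$. It thus fails to be good with probability at most $d^{-10}/p\le1/2$. Hence $d^{O(1)}$ samples show every atom of $Y$ twice, except with probability $d^{-10}$. Normalizing the recorded directions completes $\mathcal D_{s+1}$.

Each stage fails with probability $O(d^{-9})$, and there are at most $d$ stages. □

**Proposition B.7.** *Assume only (R1)–(R3). Given a causal order and $\mathcal D_m$, the DAG can almost surely be recovered in time $d^{O(\log(2/q))}$.*

*Proof.* Work at stage $m$. By Lemma B.4, old atoms correspond bijectively to old nodes. We treat each level $t\le m-\ell$ separately.

Start with $F=\{i:\lambda(i)>t\}$ and repeat the following round until level $t$ is exhausted. For each node $i\notin F$ of level $t$, let $\mathbf y_i$ be $\mathbf b_i$ with its entries at sensors outside $F$ set to zero. Decode $\mathbf y_i/\tau_i$ with the atoms of $F$. Choose an $i$ whose output has the fewest terms, record that output, and add $i$ to $F$.

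We show that the chosen node always has all its children in $F$. This keeps $F$ closed under descendants. It also shows that the first choice is $o_t$, because every other node of level $t$ has a child of level $t$. The algorithm therefore knows which atom belongs to $o_t$, and which sensors lie in $F$.

Split each path from $i$ at its first node in $F$. This gives

$$\mathbf y_i=\sum_{f\in S_i}\beta_f\mathbf b_f,\qquad\beta_f=\sum_{h\notin F}B_{ih}\,a_{hf}.$$

Here $S_i$ consists of the nodes of $F$ that have a parent $h\notin F$ with $i\in\mathrm{an}(h)$. Condition on all weights except those of the edges entering $F$ from outside. This fixes the rows of $F$ and the $B_{ih}$. By (F2), $\beta$ is a surjective linear image in $\mathbb R^{S_i}$ of the remaining weights. So it has a density, and Lemma B.5 applies.

If $\mathrm{ch}(i)\subseteq F$, then $S_i=\mathrm{ch}(i)$ and $\beta_f=a_{if}$. This set is good on $F$ by (R3). The output has exactly $\dim H_i$ terms, where $H_i$ is the span of the rows of $\mathrm{ch}(i)$. Its coefficient at the atom of an old node $f$ is $a_{if}\tau_f/\tau_i$.

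Otherwise, $i$ has a proper descendant $h\notin F$ with $\mathrm{ch}(h)\subseteq F$. This $h$ has level $t$, and $S_i\supseteq\mathrm{ch}(h)$. Suppose the output for $i$ has at most $\dim H_h$ terms. By Lemma B.5(a), its span is then $H_h$, so $\mathbf y_i\in H_h$.

After the first round, $\mathbf b_i=\mathbf y_i$. In the first round, $h=o_t$, and $\mathbf b_i-\mathbf y_i$ is a multiple of the coordinate vector $\mathbf b_h-\mathbf y_h$, where $\mathbf y_h\in H_h$. In both cases $\mathbf b_i$ lies in the span of the rows of $\mathrm{ch}(h)\cup\{h\}$. Since $\mathrm{ch}(h)$ is good at $i$, this contradicts Lemma B.1. Hence the decoder gives up on $i$ or returns more terms than for $h$, and $i$ is not chosen.

The recorded outputs thus give $a_{if}\tau_f/\tau_i$ for every edge between old nodes, and they give no other edges between old nodes. Sensors have $\tau_i=1$, and the old nodes include $U$ by Lemma B.3(c). □

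*Proof of Corollary 3.3.* We use the following classical result. If a random vector is a finite sum $\sum_i\xi_i\mathbf v_i$ with independent $\xi_i$ and fixed nonzero $\mathbf v_i$, its distribution determines the set of directions that carry a non-Gaussian $\xi_i$. This is Theorem 10.3.1 of Kagan et al. (1973), combined with the theorems of Cramér and Marcinkiewicz.

The noise is a sum of independent Gaussian terms of this form. So the distribution of the readings determines the directions of the nonzero $\mathbf b_i$. By (F2), a sensor $j'$ is an ancestor of a sensor $j$ exactly when every such direction that is nonzero at $j'$ is also nonzero at $j$. This gives a causal order and $\mathcal D_m$. Propositions A.4 and B.7 finish the proof. □

## C NECESSITY OF THE THRESHOLD

Since $|U|=(1-o(1))d$ and $qd/\log d\to\infty$, the undirected graph induced on $U$ is 2-connected with high probability (Erdős & Rényi, 1961). We assume this below.

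We use one observation twice. There are finitely many ways to match $U$ to the nodes of an output. For each of them, the true weights on a connected subgraph fix the units $\tau_i$ on that subgraph up to a common factor.

*Proof of Theorem 3.2(a).* Let $h$ be the first hidden node. With high probability, $h\le\log d$, the node $h$ has at least $(1-\varepsilon/4)qd$ children in $U$, and $|O|\le(1-\varepsilon/2)qd$.

Let $\mathbf a=(a_{hj})_{j\in\mathrm{ch}(h)\cap U}$. Condition on $\mathcal G$, $O$, $\mathbf C$ and all other weights. Rows after $h$ do not depend on $\mathbf a$, and rows before $h$ depend on it only through $\mathbf b_h$. By (3), the observations therefore depend on $\mathbf a$ only through a linear map into $\mathbb R^O$. Its kernel has dimension at least $\varepsilon qd/4\ge2$.

Given the value of this map, the output is independent of $\mathbf a$, and $\mathbf a$ has a density on an affine space of dimension at least two. Since $U\setminus\{h\}$ is connected, the output can be correct only if $\mathbf a$ lies on one of finitely many lines. This has probability zero.

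Finally, move $\mathbf a$ along the kernel until one entry vanishes. This deletes an edge and leaves all observations unchanged. □

**Lemma C.1.** *Assume (4), $q/2\le\rho\le(1-\varepsilon)p$ and $n\le e^{cqd}$ for a small enough constant $c>0$. With high probability, the following holds for the support $S$ of every sample. The span of $\{\mathbf b_i:i\in S,\ i>d/4\}$ contains every $\mathbf b_v$ with $v>d/2$.*

*Proof.* For a node $o>d/2$, let $W$ be the $\lfloor d/4\rfloor$ nodes just before $o$. They all exceed $d/4$. Within $W$, the set $S$ has density $p\ge\rho+\varepsilon q/2$, and $O\cup\mathrm{pa}(o)$ has density $\rho+q(1-\rho)\ge\rho+\varepsilon q$.

Apply Lemma A.2 with $r=\rho$ and with $\varepsilon/2$ in place of $\varepsilon$, and apply Chernoff's bound to $|O\cap W|$. Except with probability $e^{-\Omega(qd)}$,

$$\mathrm{flow}\big(S\cap W,\,(O\cup\mathrm{pa}(o))\cap W\big)>|O\cap W|. \tag{7}$$

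By a union bound, with high probability (7) holds for all such $o$ and all samples.

Let $\mathbf w\in\mathbb R^O$ be orthogonal to the stated span. Suppose its last nonzero entry is at a sensor $o>d/2$. On the rows $S\cap W$, column $o$ of $\mathbf B$ is then a combination of the columns $O\cap W$, since columns before $W$ vanish there.

On these rows, column $o$ is also the combination of the columns $h\in\mathrm{pa}(o)\cap W$ with coefficients $a_{ho}$. No earlier column depends on these coefficients. By (F1), all these parent columns lie in the span of the columns $O\cap W$. This contradicts (7) and (F2).

So $\mathbf w$ vanishes after $d/2$. It is therefore orthogonal to every $\mathbf b_v$ with $v>d/2$, which proves the lemma. □

*Proof of Theorem 3.2(b).* For the first claim, part (a) lets us assume $\rho\ge q/2$, so Lemma C.1 applies. With high probability there is an edge $(u,v)$ with $u\le d/4$ and $d/2<v\le3d/4$. Choose one as a function of $\mathcal G$. Condition on $\mathcal G$, $O$, all supports, and all weights except $a=a_{uv}$.

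Rows after $d/4$ do not depend on $a$, and changing $a$ changes every other row by a multiple of $\mathbf b_v$. By Lemma C.1, the span $H_S$ of the rows of each support $S$ therefore does not depend on $a$. For every $a$, the corresponding sample has a density with respect to Lebesgue measure on $H_S$. By Bayes' formula, $a$ still has a density given all samples.

The graph on $U$ stays connected without the edge $(u,v)$. So an output is correct for only finitely many values of $a$, and recovery has conditional probability zero.

For the second claim, we have $q\le\rho\le1-\varepsilon$. With high probability the first sensor $u$ satisfies $u\le d/4$, and there is a sensor $o\in U$ after $7d/8$. By Lemma A.1, with high probability every node in $(d/2,3d/4]$ is an ancestor of $o$.

Call the edges from $u$ to nodes after $d/2$ *weak*. Draw all weights independently: the weak ones uniformly from $[0,\eta]$ and the others uniformly from $[0,1]$. The weak edges add $x_u\sum_{v>d/2}a_{uv}\mathbf b_v$ to the readings.

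Condition on the weights, the support, and the root causes up to $d/4$. A sample without the weak edges then has a density on a translate of the span in Lemma C.1. The added vector is fixed, lies in that span, and tends to zero as $\eta\to0$. Translation is continuous in $L^1$. So for $\eta=\eta(d,n)$ small enough, the data are within $o(1)$ in expected total variation of data that do not depend on the weak edges.

A correct unweighted output reveals how many children of the sensor $u$ are ancestors of the sensor $o$. Given the other edges, this number is a constant plus a binomial variable with $\Omega(d)$ trials and success probability $q$. Its variance tends to infinity, so it can be guessed only with probability $o(1)$. □
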